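# Plot, Connect, and Read Off the Line: A Short Proof of Identifiability under Multi-Expert Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When several experts compare trajectories, a shared reward can be fitted together with one signed trust parameter per expert. Hosseini et al. (2026) showed that two connectedness conditions determine these parameters up to an affine change of the reward. We give a short geometric proof. If one admissible reward is plotted against another, the comparisons become parallel segments, and a connected drawing made of parallel segments lies on a line. The equation of that line is the required affine map. The proof uses no auxiliary lemma and no case analysis. We also show that the original statement needs one exception: the trust of an expert who never compares trajectories of different reward is undetermined. Our theorem covers every instance in which the original statement is true. The same proof applies to some designs in which no two experts label the same pair.

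## 1 Introduction

Preference-based reinforcement learning infers a reward from comparisons of trajectories. If the comparisons come from experts of unequal reliability, a natural model multiplies each reward difference by a trust parameter belonging to the expert. A positive value describes a reliable expert, zero describes random answers, and a negative value describes an adversary. Only products of trusts and reward differences affect the data, so one must ask whether the two factors can be separated.

Hosseini et al. (2026, Theorem 1) answer this question in their analysis of TriTrust-PBRL. If the trajectories are connected by comparisons and the experts are connected by shared comparisons, then the only ambiguity is $(R,\alpha)\mapsto(aR+b,\alpha/a)$. Their proof has a lemma and six steps. It introduces a scale factor for each expert, matches these factors, sums reward differences along paths, and substitutes the result back into the model.

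We replace this calculation by a picture. Given two rewards $R$ and $R'$ that explain the same probabilities, place each trajectory $\tau$ at the point $(R(\tau),R'(\tau))$. Each expert with nonzero trust draws segments in a single direction, and experts who share a segment share that direction. A connected drawing with only one direction lies on a line, and this line is $R'=aR+b$.

Our contributions are:

- a self-contained proof of the identifiability theorem in a few sentences of plane geometry;
- an exact description of the degenerate cases in which the original statement fails; and
- an extension, with the same proof, to experts who are linked by cycles and need not share a comparison.

We review related work, set up the drawing, and state the results. Appendix A contains the whole proof of the theorem. Appendix B treats the degenerate cases and the extension, neither of which that proof uses.

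## 2 Related Work

Three areas bear on our argument: (i) paired-comparison models with annotator-specific scales, (ii) uniqueness results based on paths and cycles, and (iii) graph drawings with prescribed edge directions. The only earlier proof we know under the present hypotheses is that of Hosseini et al. (2026). No result in this section is used in our proofs.

### 2.1 Ranking with Annotator-Specific Scales

Jin et al. (2020) extend the model of Bradley and Terry (1952) with signed annotator coefficients and note the global sign ambiguity. Xu et al. (2026) prove affine identifiability for nonconstant scores when all coefficients are positive and every judge compares every pair. They obtain one affine map per judge and then show that the maps agree. Yu et al. (2026) identify a richer low-rank model, assuming in their main development that each judge's own comparison graph is connected. The theorem of Hosseini et al. allows signed or zero trust and requires no single expert to connect the trajectories.

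### 2.2 Uniqueness from Paths and Cycles

The logits are entries of a matrix of rank at most one, indexed by experts and comparisons. A rank-one matrix without zero entries is determined by a subset of its entries exactly when the corresponding bipartite graph is connected (Király and Tomioka, 2012; Cosse and Demanet, 2018, Lemma 1). This is the principle behind expert connectedness. A proof by that route must still handle zero entries and pass from reward differences to rewards. Cai et al. (2026, Corollary B.1) use nonzero signed cycle sums to identify an additive order effect. Our Proposition 2 is a condition of the same kind for multiplicative trust.

### 2.3 Drawings with Prescribed Directions

Graphs drawn with prescribed edge directions are studied in rigidity theory as direction networks and parallel redrawings (Whiteley, 1996; Streinu and Theran, 2007). We borrow this viewpoint and need only its most elementary case, in which all directions agree.

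## 3 Proposed Approach: Plotting One Reward Against the Other

### 3.1 Model and Equivalence

Let $V$ be a set of trajectories and let $R:V\to\mathbb R$ be a reward. There are $K\ge1$ experts. Expert $k$ has trust $\alpha_k\in\mathbb R$ and labels a set $D^{(k)}$ of pairs from $V$ according to

$$
P_k(\tau_i\succ\tau_j)=\sigma\big(\alpha_k(R(\tau_i)-R(\tau_j))\big),
\qquad \sigma(z)=\frac1{1+e^{-z}}.
\tag{1}
$$

We call $(R',\alpha')$ **equivalent** to $(R,\alpha)$ if it gives the same probability (1) for every expert $k$ and every pair in $D^{(k)}$. This is the meaning of equal likelihood in the proof of Hosseini et al. Nothing else is assumed about $(R',\alpha')$.

The following terms always refer to $(R,\alpha)$. A comparison is **untied** if its two trajectories have different rewards. An expert is **active** if $\alpha_k\ne0$, and **idle** if $D^{(k)}$ contains no untied comparison.

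### 3.2 What the Drawing Replaces

We use the two connectedness conditions in the same order as Hosseini et al., and the slope of an active expert's segments turns out to be their factor $\alpha_k/\alpha'_k$. Working with lines removes three tasks.

1. **Justifying the quotients.** Their Steps 2 and 3 need $\alpha'_k\neq0$ for every active expert. This requires a further argument, which they omit. A line is well defined whether or not $\alpha'_k$ vanishes.
2. **Constructing the affine map.** Their Steps 2–4 assemble $a$ and $b$ from the quotients, a reference trajectory, and a telescoping sum. In the drawing, $a$ and $b$ are the slope and intercept of one line.
3. **Treating zero trust separately.** Their Step 5 sets $\alpha'_k=0$ when $\alpha_k=0$, although $\alpha'$ is given and cannot be chosen. Here one equation recovers positive, negative, and zero trust.

## 4 Symmetry, Identifiability, and Its Exact Scope

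**Affine symmetry.** For $a\ne0$, replacing $(R,\alpha)$ by $(aR+b,\alpha/a)$ preserves every logit in (1). The theorem is the converse, and its proof is in Appendix A.

**Theorem 1 (Identifiability).** *Suppose that $(R,\alpha)$ satisfies the two conditions of Hosseini et al.:*

1. ***Trajectory connectedness.*** *The graph $G$ on $V$ whose edges are the comparisons of active experts is connected.*
2. ***Expert connectedness.*** *The graph on the active experts, in which two experts are adjacent when they share an untied comparison, is connected.*

*If $R$ is not constant, then for every equivalent $(R',\alpha')$ there are $a\ne0$ and $b\in\mathbb R$ such that*

$$
R'(\tau)=aR(\tau)+b\quad\text{for all }\tau\in V,
\qquad
\alpha'_k=\alpha_k/a\quad\text{for all non-idle }k.
\tag{2}
$$

**Exact scope.** The original statement mentions neither constant rewards nor idle experts. Our two qualifications remove only cases in which it is false.

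**Proposition 1 (Degenerate cases).** *Assume Conditions 1 and 2.*

- *(a) The original conclusion, that every equivalent $(R',\alpha')$ satisfies (2) for all $k$, holds if and only if no expert is idle.*
- *(b) If $R$ is not constant, then no active expert is idle. Thus (2) covers every nonzero trust.*
- *(c) If $R$ is constant and $|V|\ge2$, then even the conclusion $R'=aR+b$ fails for some equivalent $(R',\alpha')$.*

For a concrete failure of the original statement, take three trajectories with $R=(0,1,1)$ and two experts with $\alpha=(1,0)$. Let the first expert label all pairs and the second label only $\{\tau_2,\tau_3\}$. Both conditions hold, but $\alpha_2$ can be changed to $1$ without affecting any probability.

**Experts without shared comparisons.** Hosseini et al. point out that their theorem does not cover disjoint labeling. The drawing covers part of that setting. Call two active experts $k\neq l$ **linked** if there is a closed walk in $G$ with the following properties: each step is assigned to $k$ or $l$ and is a comparison of that expert, and the changes in $R$ along the steps assigned to $k$ have nonzero sum. A shared untied comparison gives such a walk of length two.

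**Proposition 2 (Linking by cycles).** *Theorem 1 remains true if two experts are declared adjacent in Condition 2 whenever they are linked.*

For example, suppose that one active expert labels $\{\tau_1,\tau_2\}$ and $\{\tau_2,\tau_3\}$, and another labels only $\{\tau_1,\tau_3\}$. They share no pair, yet they are linked whenever $R(\tau_1)\ne R(\tau_3)$. Both propositions are proved in Appendix B.

**Remark 1 (Some link is needed).** Condition 1 alone is insufficient. Take $R=(0,1,2)$ and $\alpha=(1,1)$, with the first expert labeling only $\{\tau_1,\tau_2\}$ and the second only $\{\tau_2,\tau_3\}$. Then $R'=(0,1,3)$ with $\alpha'=(1,\tfrac12)$ is equivalent, and the drawing bends at $\tau_2$.

## 5 Conclusion

Identifiability of a shared reward and signed expert trusts reduces to the fact that a connected graph drawn with parallel edges lies on a line. This proves the theorem of Hosseini et al. in every case where it holds and extends it to some disjoint designs. Like the original, the result concerns exact comparison probabilities and leaves the global sign undetermined. It does not address disconnected trajectory sets that are coupled only through a shared reward network.

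## Appendix A: Complete Proof of Identifiability

*Proof of Theorem 1.* Place each trajectory $\tau$ at the point $(R(\tau),R'(\tau))$. Since $\sigma$ is injective, the displacement $(x,y)$ between two points compared by expert $k$ satisfies

$$
\alpha_k\,x=\alpha'_k\,y.
\tag{3}
$$

**Step 1: The points lie on a line.** For an active expert, (3) defines a non-horizontal line through the origin. Adjacent experts share a nonzero displacement, so their lines coincide. By Condition 2, all active experts have the same line $\ell$. (There is at least one such expert, because $G$ is connected and $|V|\geq2$.) Every edge of $G$ therefore has its displacement in $\ell$, so a walk in $G$ never leaves the translate of $\ell$ on which it starts. By Condition 1, all the points lie on one translate.

**Step 2: The line gives the constants.** This translate is not horizontal, and it is not vertical because $R$ is not constant. Hence $R'=aR+b$ with $a\ne0$. An untied comparison of any expert $k$ now has displacement $(x,ax)$ with $x\ne0$, so (3) gives $\alpha_k=a\alpha'_k$. ∎

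The normalization corollary of Hosseini et al. follows as in their paper.

**Corollary 1 (Max-normalized trust).** *Assume Conditions 1 and 2, and suppose that no expert is idle. If $(R',\alpha')$ is equivalent to $(R,\alpha)$ and $\|\alpha\|_\infty=\|\alpha'\|_\infty=1$, then $R'=\varepsilon R+b$ and $\alpha'=\varepsilon\alpha$ for some $\varepsilon\in\{-1,1\}$ and $b\in\mathbb R$.*

*Proof.* There is an untied comparison, so $R$ is not constant. Theorem 1 gives $R'=aR+b$ and $\alpha=a\alpha'$, and taking norms gives $|a|=1$. ∎

## Appendix B: Degenerate Cases and Disjoint Comparisons

*Proof of Proposition 1.*

(a) If no expert is idle, then $R$ is not constant, and Theorem 1 covers every $k$. Conversely, suppose that $k$ is idle. Keep $R$ and all other trusts, and put $\alpha'_k=1$ if $\alpha_k=0$ and $\alpha'_k=0$ otherwise. Every comparison of expert $k$ still has probability $\tfrac12$, so the new parameters are equivalent. Exactly one of $\alpha_k$ and $\alpha'_k$ is zero, so $\alpha'_k=\alpha_k/a$ fails for every $a\ne0$.

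(b) Since $G$ is connected and $R$ is not constant, some edge of $G$ is untied. If there is only one active expert, that expert labels this edge. If there are several, each has a neighbor in the expert graph and hence labels an untied comparison.

(c) All probabilities equal $\tfrac12$. Taking $\alpha'=0$ and any nonconstant $R'$ preserves them, whereas $aR+b$ is constant. ∎

*Proof of Proposition 2.* Use the drawing of Appendix A, and take a closed walk linking $k$ and $l$. Let $u$ be the sum of the displacements along the steps assigned to $k$. Then $u$ lies on the line (3) of expert $k$, and its first coordinate is nonzero. The walk is closed, so the displacements along the steps assigned to $l$ sum to $-u$. Thus $u$ also lies on the line of expert $l$, and the two lines coincide. This is the only property of adjacent experts used in the proof of Theorem 1. ∎
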